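# Aggregate Pseudorandom Functions Beyond Read-Once Boolean Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The key of an aggregate pseudorandom function allows one to combine the function's values over an exponentially large set in polynomial time. Cohen, Goldwasser and Vaikuntanathan built such functions for sets defined by read-once Boolean formulas, and later work based their construction on polynomial DDH.

We construct aggregate PRFs for read-once formulas whose leaves are *arbitrary Boolean combinations of linear inequalities in a constant number of exponentially large integers*. These sets include all arithmetic progressions and the lattice points of all polytopes of fixed dimension. The earlier construction cannot aggregate even over progressions unless NP = RP. Security rests on a static subgroup decision assumption, with polynomial hardness and logarithmic loss. We also show that constant dimension, linearity and the read-once condition are each necessary.

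Separately, we obtain aggregate PRFs for read-once Boolean formulas from Ring-LWE, where the aggregate consists of the leading bits of the sum.

## 1 Introduction

A pseudorandom function (PRF) [GGM86] has a short key, yet its values look random to every efficient observer. Goldreich, Goldwasser and Nussboim [GGN10] asked when a succinct imitation of a random object can also answer global questions about itself. In this spirit, Cohen, Goldwasser and Vaikuntanathan [CGV15] defined *aggregate PRFs* (AGG-PRFs). The key holder can compute the sum or product of the function over huge sets, and the function remains pseudorandom to an observer who may request these aggregates.

The main construction of [CGV15] aggregates the Naor–Reingold function $g^{K_0\prod_i K_i^{x_i}}$ [NR04] over hypercubes, decision trees and read-once Boolean formulas, assuming subexponential DDH. Cohen and Holmgren [CH15] obtained the first two set systems from polynomial DDH. Abdalla, Benhamouda and Passelègue [ABP15] did the same for read-once formulas, through a general theorem about polynomials in the exponent. To our knowledge, theirs is the strongest previous result.

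All these aggregators evaluate the multilinear polynomial

$$P_S(Y_1,\dots,Y_\ell)=\sum_{x\in S}\prod_{i} Y_i^{x_i}$$

of the queried set $S\subseteq\{0,1\}^\ell$. As we show, evaluating $P_S$ is NP-hard already when $S$ is an arithmetic progression. The univariate polynomial $\sum_{x\in S}Z^x$ of a progression is merely a geometric series. Its degree is exponential, however, and the theorem of [ABP15] needs an assumption whose size grows with the degree. This paper removes the dependence on the degree.

### 1.1 Our Results: Larger Set Systems

We identify $x\in\{0,1\}^\ell$ with the integer $\sum_i x_i2^{i-1}$. In its simplest form, our function is

$$f_{r,K}(x)=g^{\,rK^x},\qquad r,K\in\mathbb Z_N,$$

in a group of composite order $N$. Benabbas, Gennaro and Vahlis [BGV11] used this function on polynomial-size domains, in prime-order groups, under an assumption as large as the domain. We use it on an exponential domain, with aggregate queries, under an assumption of constant size.

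**Read-Once Formulas over Linear Tests.** A *block* is a run of consecutive input bits, read as a nonnegative integer.

**Definition 1.1.** A *linear test of dimension $d$* reads disjoint blocks $y_1,\dots,y_r$, where $r\le d$, and has one of two forms.

1. It defines $y_j=\lfloor L_j(y_1,\dots,y_{j-1})\rfloor$ for $r<j\le d$, where each $L_j$ is a rational affine form. It then applies a Boolean circuit to the truth values of a list of integer inequalities $\langle a_i,y\rangle\le b_i$.
2. It specifies a rational polytope in $\mathbb R^d$, and accepts if some integers $y_{r+1},\dots,y_d$ put $y$ in the polytope.

Numbers are written in binary, and the circuit and the list may have any polynomial size. The system $\mathcal L_d$ consists of the sets accepted by AND/OR/NOT formulas whose leaves are linear tests of dimension at most $d$, with no input bit read by two leaves.

Each query chooses its own blocks. Leaves that read one bit give the read-once formulas of [CGV15]. A single leaf can describe an interval, a progression with any difference, or a union of polynomially many overlapping polytopes.

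**Theorem 1.2 (Main theorem).** *Under the subgroup decision assumption, for every constant $d$ and polynomial $\ell$, there is an AGG-PRF on $\{0,1\}^\ell$ that computes products over all sets in $\mathcal L_d$ and over all polynomial-size decision trees. For $q$ queries and security parameter $\lambda$, the reduction runs in polynomial time and loses a factor $O(\log(q\lambda))$.*

The assumption, stated in Section 2.1, is not known to follow from DDH. It has a version for groups with a symmetric pairing, in which DDH is false.

The proof has two parts. First, a general security theorem says that sums of linearly independent polynomials, even of exponential degree, give a secure AGG-PRF whenever they can be evaluated. The general reduction of [CGV15, Lemma 2.1], by comparison, reads the entire truth table. Second, we evaluate $\sum_{x\in S}Z^x$ for $S\in\mathcal L_d$ at every point of $\mathbb Z_N$, without knowing the factors of $N$.

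The first part adapts the Déjà Q technique of Chase and Meiklejohn [CM14], which was applied to ordinary PRFs there and by Wee [Wee16]. Chase, Maller and Meiklejohn [CMM16] introduced the logarithmic loss and treated symmetric pairings. Our version treats all prime factors alike and ends with a small-bias argument in the style of [NN93]. This accommodates adaptive, linearly dependent queries. The second part builds on the generating functions of Barvinok [Bar94] and of Barvinok and Woods [BW03].

**Perfect Matchings.** The general theorem also gives an AGG-PRF on permutations that aggregates over the perfect matchings of any bipartite graph. Counting these is #P-hard [Val79]. Hardness of counting therefore does not by itself prevent aggregation, although an informal remark in [CGV15] suggests that it does.

**Limits of Aggregation.** Theorem 1.2 is out of reach of the earlier construction, and the restrictions defining $\mathcal L_d$ are needed.

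**Theorem 1.3 (Informal).** *Unless NP = RP, the Naor–Reingold family has no efficient aggregator for arithmetic progressions. Moreover, no AGG-PRF supports the extension of $\mathcal L_d$ in which bits may be read twice, or the dimension is unbounded, or the inequalities may be quadratic.*

### 1.2 Our Results: Aggregation from Lattices

The constructions above, like those based on DDH, fall to quantum algorithms for discrete logarithms. A lattice assumption suffices if the sum is rounded.

**Theorem 1.4 (Informal).** *Assume the polynomial hardness of Ring-LWE with subexponential modulus $Q$. There is an AGG-PRF with range $\mathbb Z_Q$, for read-once Boolean formulas and decision trees, whose aggregate is the leading $(1-o(1))\log Q$ bits of the sum modulo $Q$. For all but a negligible fraction of keys, every aggregate is computed correctly.*

The construction starts from the ring-based PRF of Banerjee, Peikert and Rosen [BPR12]. Their hybrid argument uses one sample for each input prefix that the adversary touches. An aggregate query touches exponentially many prefixes, so we instead derive all the samples from polynomially many.

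**Open Questions.** Can progressions be supported under DDH alone? The separations of Lu and Zhandry [LZ24] suggest that our proof will not transfer to prime order. We also do not know how to remove the rounding from Theorem 1.4, or how to extend that theorem to $\mathcal L_d$.

**Organization.** Section 2 contains the definitions, the general security theorem and the negative results. Section 3 contains the constructions.

## 2 Aggregate PRFs

All objects are indexed by the security parameter $\lambda$, and logarithms are binary. Sets are presented by polynomial-length descriptions. Public parameters, such as the description of the range group, are given to the adversary. For a function $F$ into an additive group, write $F(S)=\sum_{x\in S}F(x)$.

**Definition 2.1 ([CGV15]).** Let $\mathcal S$ be an efficiently recognizable system of subsets of $\mathcal D$, and let $\Gamma$ be an efficient symmetric function on tuples over $\mathcal R$. For $f:\mathcal D\to\mathcal R$, put $\mathsf{AGG}_f(S)=\Gamma((f(x))_{x\in S})$. An efficiently computable keyed family is an *$(\mathcal S,\Gamma)$-AGG-PRF* if it has the following properties.

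- **Efficient aggregation.** A polynomial-time algorithm $\mathsf{Aggregate}$ computes $\mathsf{AGG}_f(S)$ from the key of $f$ and any $S\in\mathcal S$.
- **Pseudorandomness.** The oracles $(f,\mathsf{AGG}_f)$ for a random key are computationally indistinguishable from $(h,\mathsf{AGG}_h)$ for a uniformly random function $h:\mathcal D\to\mathcal R$.

Both of our security proofs use the following statistical fact.

**Lemma 2.2.** *Let $I$ be a finite set, and let $w\in\mathbb Z_N^I$ be a random vector with $\Pr[\langle c,w\rangle=0]\le 1/2$ for every nonzero $c\in\mathbb Z_N^I$. Take independent copies $w_1,\dots,w_T$ and independent uniform $r_1,\dots,r_T\in\mathbb Z_N^\mu$, and define the table*

$$A(z)=\sum_{j=1}^T w_j(z)\,r_j\qquad(z\in I).$$

*An unbounded algorithm that adaptively queries $q$ linear functionals $(\mathbb Z_N^\mu)^I\to\mathbb Z_N$ distinguishes $A$ from a uniform table with advantage at most $N^q2^{-T}$.*

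*Proof.* Let $\omega=e^{2\pi i/N}$. For a nonzero table $c$, averaging over the $r_j$ gives

$$\mathbb E\,\omega^{\langle c,A\rangle}=\Pr\Big[\sum_z w(z)c(z)=0\Big]^T\le 2^{-T}.$$

For a uniform table the corresponding expectation is $0$. When $c=0$, both expectations are $1$.

Fix the algorithm's coins, and assume it always makes exactly $q$ queries. An answer sequence $a\in\mathbb Z_N^q$ determines the queries $v_1,\dots,v_q$, and it occurs with probability

$$N^{-q}\sum_{u\in\mathbb Z_N^q}\omega^{-\langle u,a\rangle}\;\mathbb E\,\omega^{\langle\sum_i u_iv_i,\;A\rangle}.$$

This probability changes by at most $2^{-T}$ when $A$ is made uniform. Summing over $a$ proves the lemma. ∎

### 2.1 A General Security Theorem with Logarithmic Loss

Fix a constant $k\ge1$. On input $1^\lambda$, a group generator publishes a cyclic group $G$, a random generator $g$, and the order $N=p_0\cdots p_k$. The $p_i$ are distinct secret primes greater than $2^\lambda$. Elements have unique encodings, and the group operation is efficient. Let $G_i$ be the subgroup of order $N/p_i$.

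**Assumption 2.3 (Subgroup decision, $k$-SD).** Given $(G,g,N)$, the following distributions on $(h_0,\dots,h_k)$ are computationally indistinguishable:

- each $h_i$ is an independent random generator of $G_i$;
- each $h_i$ is an independent random generator of $G$.

Any one value of $k$ suffices for our results. For $k=1$, the assumption follows from symmetric subgroup membership [Gjø05] with both subgroups samplable. A candidate is the order-$N$ subgroup of $\mathbb Z_P^*$ for a prime $P=2N+1$. For $k=2$, it follows from the general subgroup decision assumption for bilinear groups [BWY11], because any two of the $G_i$ share a prime. Both implications replace the $h_i$ one at a time.

A *weight system* on $\mathcal D$ is a family of polynomials $w_x\in\mathbb Z[Z_1,\dots,Z_m]$, for $x\in\mathcal D$, with $m=\mathrm{poly}(\lambda)$. We require that they have total degree at most $2^{\lambda-1}$ and are linearly independent modulo every prime greater than $2^\lambda$. Put $W_S=\sum_{x\in S}w_x$.

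A set system containing the singletons is *summable* if $W_S(K)\bmod N$ can be computed in polynomial time from $S$, $N$ and any $K\in\mathbb Z_N^m$.

**Theorem 2.4.** *Let $\mathcal S$ be summable for a weight system $w$. Choose $r_j\in\mathbb Z_N$ and $K_j\in\mathbb Z_N^m$ uniformly for $1\le j\le k$. Under $k$-SD,*

$$f(x)=g^{\sum_{j=1}^k r_j\,w_x(K_j)}$$

*is an $(\mathcal S,\prod)$-AGG-PRF.*

*More precisely, suppose $\mathcal A$ runs in time $t_{\mathcal A}$, makes $q$ queries of length at most $\sigma$, and has advantage $\epsilon_{\mathcal A}$. Then some $k$-SD distinguisher $\mathcal B$ runs in time $t_{\mathcal A}+q^2\mathrm{poly}(\lambda,\sigma)$ and satisfies*

$$\epsilon_{\mathcal A}\le O(k\log(q\lambda))\cdot\epsilon_{\mathcal B}+2^{-\lambda}.$$

*Proof.* The product of $f$ over $S$ is $g^{\sum_j r_jW_S(K_j)}$, so aggregation is efficient and correct for every key. We treat point queries as singleton queries.

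For $t\ge k$, experiment $H_t$ chooses $t$ independent uniform pairs $(r_j,K_j)$ and answers $S$ with $g^{F_t(S)}$, where

$$F_t(x)=\sum_{j=1}^t r_j\,w_x(K_j).$$

The real experiment is $H_k$.

*Many terms look random.* Let $\nu=\mathrm{poly}(\lambda)$ be an integer upper bound on $\log N$, and put $T=q\nu+\lambda$. A nonzero $c\in\mathbb Z_N^{\mathcal D}$ is nonzero modulo some $p_i$. Then $\sum_x c_xw_x$ is a nonzero polynomial modulo $p_i$, of degree less than $p_i/2$. By the Schwartz–Zippel lemma, it vanishes at a uniform $K$ with probability at most $1/2$. Lemma 2.2 now shows that for $t\ge T$, the view in $H_t$ is within $2^{-\lambda}$ of the view with a random function.

*The number of terms is hidden.* Write $t=uk+v$ with $u=\lfloor t/k\rfloor$. We simulate either $H_t$ or $H_{t+u}$ from a challenge $(h_0,\dots,h_k)$. Choose independent uniform pairs $(r_j,K_j)$ for $1\le j\le v$, and $(r_{ji},K_{ji})$ for $1\le j\le u$ and $0\le i\le k$. Answer $S$ with

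$$\prod_{j=1}^{v} g^{r_jW_S(K_j)}\cdot\prod_{j=1}^{u}\prod_{i=0}^k h_i^{\,r_{ji}W_S(K_{ji})}.$$

Write $h_i=g^{\eta_i}$ and condition on the $\eta_i$. The answer is $g^{F(S)}$, where

$$F(x)=\sum_{j=1}^v r_jw_x(K_j)+\sum_{j=1}^u\sum_{i=0}^k\eta_ir_{ji}\,w_x(K_{ji}).$$

If every $h_i$ generates $G$, then every $\eta_i$ is a unit. Hence $F$ is a sum of $v+u(k+1)=t+u$ independent uniform terms, and the experiment is exactly $H_{t+u}$.

Suppose instead that each $h_i$ generates $G_i$. Modulo $p_i$, the coefficient $\eta_i$ vanishes and the other $k$ are units. So $F\bmod p_i$ is a sum of $v+uk=t$ independent uniform terms, and has the distribution of $F_t\bmod p_i$.

The weights have integer coefficients, so $F\bmod p_i$ depends only on the residues of our random choices modulo $p_i$. By the Chinese remainder theorem, the $k+1$ reductions of $F$ are independent. The same is true of $F_t$. Thus $F$ has the distribution of $F_t$, and the experiment is exactly $H_t$.

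*Iteration.* Put $t_0=k$ and $t_{a+1}=t_a+\lfloor t_a/k\rfloor$. Then

$$\big(1+\tfrac1{2k}\big)t_a\le t_{a+1}\le 2t_a.$$

For large $\lambda$, the first $J$ with $t_J\ge T$ therefore satisfies $J=O(k\log T)$ and $t_J\le2T$. The distinguisher $\mathcal B$ chooses $a\in\{0,\dots,J-1\}$ uniformly and runs the simulation with $t=t_a$. By telescoping, the acceptance probabilities of $\mathcal A$ in $H_k$ and $H_{t_J}$ differ by $J\epsilon_{\mathcal B}$. Each query costs at most $2T$ evaluations and exponentiations. ∎

### 2.2 Impossibility Results

The first two negative results come from one reduction.

**Lemma 2.5.** *Given an arithmetic progression of nonnegative integers and a set of bit positions, it is NP-hard to decide whether some member of the progression is zero in all those positions.*

*Proof.* Take a subset-sum instance with positive integers $s_0,\dots,s_{n-1}$ and positive target $\tau$. Let $\beta$ be the least power of two exceeding $\tau+\sum_is_i$, and put $u=\sum_i s_i\beta^{n-1-i}$. The numbers

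$$x_t=t+\beta^n\big(tu+(\beta-\tau)\beta^{n-1}\big),\qquad 0\le t<\beta^n,$$

form a progression. Require that, in base $\beta$, digits $0,\dots,n-1$ lie in $\{0,1\}$ and digit $2n-1$ is zero. Both requirements only force certain bits to zero.

The first requirement says that $t=\sum_it_i\beta^i$ with $t_i\in\{0,1\}$. The product $tu$ then has no carries, and its digit $n-1$ is $\sum_it_is_i$. Digit $2n-1$ of $x_t$ is therefore $(\sum_it_is_i-\tau)\bmod\beta$. This is zero exactly when $\sum_it_is_i=\tau$. ∎

**Theorem 2.6.** *Let $\ell=\lambda^{\Theta(1)}$, and suppose NP ≠ RP.*

1. *No polynomial-time algorithm computes, for every key, the product of the Naor–Reingold function over a given progression, in a group of prime order $p>2\ell$.*
2. *No AGG-PRF that sums in a nontrivial finite Abelian group and is secure against non-uniform adversaries supports any of the following systems:*
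   - *(a) intersections of a progression and a hypercube;*
   - *(b) single linear tests of unbounded dimension;*
   - *(c) solution sets of one quadratic equation in two blocks.*

*Proof.* For part 1, take an instance of Lemma 2.5 and choose $\lambda$ so that its integers fit in $\ell$ bits. Set $K_0=1$, set $K_i=0$ at the positions required to be zero, and choose the other $K_i$ uniformly. The aggregate is $g^{P_S(K_1,\dots,K_\ell)}$. The surviving monomials correspond exactly to the solutions. So the aggregate is always $1$ if there is no solution, and otherwise differs from $1$ with probability at least $1-\ell/p>1/2$.

For part 2 we use the argument of [CGV15, Theorem 2.2]. The aggregate of an empty set is always zero. The aggregate of a random function over a nonempty set is nonzero with probability at least $1/2$. For large $\lambda$, the PRF's aggregate over each nonempty set must then be nonzero with probability at least $1/3$, or else hardwiring that set gives a distinguisher. Hence nonemptiness is in RP.

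Nonemptiness is NP-hard in all three cases. Case (a) is Lemma 2.5. Case (b) contains subset sum, using one-bit blocks. Case (c) contains solvability of $ay_1^2+by_2=c$ in natural numbers, for positive $a,b,c$, which is NP-complete [MA78]. ∎

## 3 Constructions of Aggregate PRFs

Sections 3.1 and 3.2 exhibit summable set systems and apply Theorem 2.4. Section 3.3 gives the lattice construction.

### 3.1 Read-Once Formulas over Linear Tests

#### 3.1.1 Construction

By running the group generator on a polynomially larger parameter, we may assume $\ell<\lambda$. The monomials $w_x=Z^x$, for $0\le x<2^\ell$, then form a weight system. The key consists of uniform $r_1,K_1,\dots,r_k,K_k\in\mathbb Z_N$, and

$$f(x)=g^{\sum_{j=1}^k r_jK_j^x},\qquad \mathsf{Aggregate}(S)=g^{\sum_{j=1}^k r_jW_S(K_j)},\qquad W_S(Z)=\sum_{x\in S}Z^x.$$

To evaluate $W_S$, call a *short expression* a sum

$$\sum_i\alpha_i\frac{Z^{b_i}}{\prod_j(1-Z^{a_{ij}})},\qquad \alpha_i\in\mathbb Q,\quad b_i\in\mathbb Z,\quad a_{ij}\in\mathbb Z\setminus\{0\},\tag{1}$$

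with all numbers written in binary.

**Theorem 3.1 ([BW03, Theorem 1.7], with one output coordinate).** *Fix $d$. Given a rational polytope $P\subset\mathbb R^d$ and a linear map $\Phi:\mathbb Z^d\to\mathbb Z$, one can compute in polynomial time a short expression for $\sum_{v\in\Phi(P\cap\mathbb Z^d)}Z^v$.*

For a test or formula $\phi$ that reads the bit positions $I(\phi)$, define

$$W_\phi(Z)=\sum_{\substack{x\in\{0,1\}^{I(\phi)}\\ \phi(x)=1}}Z^{\sum_{i\in I(\phi)}x_i2^{i-1}}.$$

**Lemma 3.2.** *For fixed $d$, a short expression for $W_\phi$ can be computed in polynomial time from a linear test $\phi$ of dimension $d$.*

*Proof.* Suppose block $j$ has length $m_j$ and starts at position $u_j+1$. Put $\Phi(y)=\sum_{j\le r}2^{u_j}y_j$, and impose $0\le y_j\le2^{m_j}-1$ for $j\le r$. Since the blocks are disjoint, $\Phi(y)$ determines $y_1,\dots,y_r$. For a test of the second form, add these constraints to its polytope and apply Theorem 3.1.

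For a test of the first form, choose positive integers $c_j$ such that $c_jL_j$ has integer coefficients, and also impose

$$c_jy_j\le c_jL_j(y_1,\dots,y_{j-1})\le c_jy_j+c_j-1\qquad(r<j\le d).$$

This gives a polytope whose integer points correspond bijectively to assignments of the blocks.

Let the test have $m$ inequalities. Those with $a_i=0$ are constants and can be removed. Process the others in order. At step $i$, replace each current piece by its intersections with $\langle a_i,y\rangle\le b_i$ and with $\langle a_i,y\rangle\ge b_i+1$, and discard empty pieces by linear programming. No integer point is lost. Distinct pieces lie in distinct cells of the arrangement of hyperplanes $\langle a_i,y\rangle=b_i+\frac12$ processed so far. Thus there are never more than $(m+1)^d$ pieces.

The circuit is constant on each final piece. Apply Theorem 3.1 to the accepting pieces and add the results. Their images under $\Phi$ are disjoint, so the sum is $W_\phi$. ∎

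The denominators in (1) may fail to be invertible modulo $N$. The next lemma handles this without the factorization, which the security reduction does not have.

**Lemma 3.3.** *Let $N$ be a product of at most $k+1$ distinct primes, each greater than $k+2$. Given $N$, a short expression for a polynomial $W\in\mathbb Z[Z]$, the value $W(0)$, and any $K\in\{0,\dots,N-1\}$, one can compute $W(K)\bmod N$ in deterministic polynomial time.*

*Proof.* Modulo $\gcd(K,N)$ the answer is $W(0)$. Since $N$ is squarefree, Chinese remaindering lets us replace $N$ by $N/\gcd(K,N)$ and assume that $K$ is a unit.

Let $c$ be a positive common denominator of the $\alpha_i$. Clearing denominators in (1) gives $DW=C$, where

$$D=c\prod_{i,j}(1-Z^{a_{ij}})$$

and $C$ are Laurent polynomials with integer coefficients. Put

$$L=\lceil\log c\rceil+\sum_{i,j}\big(1+\lceil\log|a_{ij}|\rceil\big),\qquad M=N^{L+1}.$$

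Using their unexpanded forms and repeated squaring, we can evaluate $C$ and $D$ at any unit modulo $M$ in polynomial time.

Consider the lifts $\kappa=K+tN$ for $t=0,\dots,k+1$. For a prime $p\mid N$,

$$\kappa^{p-1}\equiv K^{p-1}+(p-1)K^{p-2}Nt\pmod{p^2}.$$

The coefficient of $t$ is divisible by $p$ exactly once, so at most one lift has $\kappa^{p-1}\equiv1\pmod{p^2}$. There are more lifts than primes. Hence, writing $v_p$ for the $p$-adic valuation, some lift has $v_p(\kappa^{p-1}-1)=1$ for every $p\mid N$.

For odd $p$ and $y\equiv1\pmod p$, the lifting-the-exponent identity states that $v_p(y^a-1)=v_p(y-1)+v_p(a)$ for $a\ge1$. For the lift just found and any $a\ne0$, it gives

$$v_p(1-\kappa^a)\le v_p\big(\kappa^{(p-1)|a|}-1\big)=1+v_p(a).$$

Therefore $\gamma=\gcd(D(\kappa)\bmod M,\;M)$ divides $N^L$.

The algorithm tries the lifts until $\gamma\mid N^L$, and then solves $D(\kappa)X\equiv C(\kappa)\pmod M$. One solution is $W(\kappa)$. Solutions are unique modulo $M/\gamma$, which is a multiple of $N$. Thus $X\equiv W(K)\pmod N$. ∎

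**Theorem 3.4.** *Under $k$-SD, for every constant $d$, the family above is an AGG-PRF for products over $\mathcal L_d$ and polynomial-size decision trees, with the security bound of Theorem 2.4.*

**Correctness.** For a leaf $\phi$, the value $W_\phi(0)$ records whether the all-zero assignment is accepted. This is computable in polynomial time, using integer programming in fixed dimension [Len83] for tests of the second form. Lemmas 3.2 and 3.3 then give $W_\phi(K)\bmod N$.

Put $U_I=\prod_{i\in I}(1+Z^{2^{i-1}})$, the polynomial of all assignments to $I$. Sibling subformulas read disjoint bits, so

$$W_{\phi\wedge\psi}=W_\phi W_\psi,\qquad W_{\neg\phi}=U_{I(\phi)}-W_\phi .$$

OR gates follow by De Morgan's law. The set $S$ accepted by the whole formula $\phi$ has $W_S=W_\phi\cdot U_{[\ell]\setminus I(\phi)}$. For a decision tree, add the polynomials of the disjoint hypercubes at its accepting leaves, as in [CGV15].

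**Security.** The computation above uses only $S$, $N$ and $K$. The set system is therefore summable, and Theorem 2.4 applies. This proves Theorem 3.4, and with it Theorem 1.2. ∎

### 3.2 Perfect Matchings

Let the domain be the permutations of $[n]$, for $n=\mathrm{poly}(\lambda)$. A bipartite graph $E\subseteq[n]^2$ defines the set $S_E=\{\pi:(i,\pi(i))\in E\text{ for all }i\}$.

**Theorem 3.5.** *Under $k$-SD, there is an AGG-PRF for products over the sets $S_E$.*

*Proof.* Take $w_\pi=\mathrm{sgn}(\pi)\prod_iZ_{i,\pi(i)}$. These are distinct monomials of degree $n$ with coefficients $\pm1$, so they form a weight system. The sum $W_{S_E}$ is the determinant of the Edmonds matrix, which has $Z_{ij}$ at edges and $0$ elsewhere. Determinants are computable in polynomial time without division [Ber84], and hence modulo $N$. Apply Theorem 2.4. ∎

These weights are multilinear, so the example also fits the framework of [ABP15]. Its point is that a good choice of weights can avoid a hard counting problem.

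### 3.3 Rounded Sums from Ring-LWE

Let $R=\mathbb Z[X]/(X^n+1)$ with $n$ a power of two, and let $R_Q=R/QR$. Write $\mathrm{ct}$ for the constant coefficient. The $\ell_1$ norm of the coefficient vector is submultiplicative on $R$. Let $\chi$ be an efficiently samplable distribution on elements of norm at most $B$, where $B\ge1$.

The Ring-LWE assumption [LPR10], in its short-secret form, concerns polynomially many pairs $(a_j,\,a_js+\varepsilon_j)$, with $s,\varepsilon_j\leftarrow\chi$ and uniform $a_j\in R_Q$. It says that they are computationally indistinguishable from uniform pairs.

Let $\mathcal S$ consist of at most $2^\sigma$ subsets of $\{0,1\}^\ell$, where $\sigma=\mathrm{poly}(\lambda)$. Suppose a division-free arithmetic circuit over $\mathbb Z$ for $P_S$ can be built efficiently from $S$. The recursion of Section 3.1, with $Y_i$ in place of $Z^{2^{i-1}}$, provides such circuits for read-once Boolean formulas and for decision trees of any fixed polynomial size.

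#### 3.3.1 Construction

Let $b=\mathrm{poly}(\lambda)$ be the desired number of bits. Let $E_0$ be the least power of two that is at least $2^\lambda(2\ell B)^\ell$, and choose

$$E_1=2^\lambda E_0,\qquad E_2=2^\ell E_1,\qquad Q\ge2^{\sigma+b+\lambda+2}E_2\ \text{ prime}.$$

We can take $\log Q=b+\sigma+3\lambda+O(\ell\log(2\ell B))$. For $B=\mathrm{poly}(n)$ and any constant $\epsilon>0$, sufficiently large polynomials $b$ and $n$ give both $b=(1-o(1))\log Q$ and $Q\le2^{n^\epsilon}$.

For $y\in\{0,\dots,Q-1\}$, put $\mathrm{top}(y)=\lfloor2^by/Q\rfloor$. The aggregation function $\Gamma$ applies $\mathrm{top}$ to the sum of its inputs modulo $Q$.

The key consists of a uniform $a\in R_Q$, elements $s_1,\dots,s_\ell\leftarrow\chi$, and uniform $r,K_1,\dots,K_\ell\in\mathbb Z_Q$. It also contains the key of an ordinary PRF $e:\{0,1\}^\ell\to\{0,\dots,E_1-1\}$, which exists under Ring-LWE. Define

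$$F_0(x)=\mathrm{ct}\Big(a\prod_is_i^{x_i}\Big),\qquad\Delta(x)=r\prod_iK_i^{x_i},\qquad f=F_0+\Delta+e\pmod Q.$$

The term $e$ hides the low bits of individual values, and $\Delta$ keeps sums away from rounding boundaries. The aggregator ignores $e$:

$$\mathsf{Aggregate}(S)=\mathrm{top}\big((F_0+\Delta)(S)\big)=\mathrm{top}\big(\mathrm{ct}(aP_S(s))+rP_S(K)\big).$$

**Theorem 3.6.** *Except with probability $2^{-\lambda}$ over the key, $\mathsf{Aggregate}$ is correct on all $S\in\mathcal S$ simultaneously. Under Ring-LWE, the family is pseudorandom in the sense of Definition 2.1.*

**Correctness.** Call $y\in\mathbb Z_Q$ *unsafe* if adding some integer of magnitude at most $E_2$ changes $\mathrm{top}(y)$. At most $2^{b+1}E_2$ residues are unsafe.

For nonempty $S$, we have $P_S(K)=0$ with probability at most $\ell/Q$. Otherwise $\Delta(S)=rP_S(K)$ is uniform. So for every fixed $F:\{0,1\}^\ell\to\mathbb Z_Q$,

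$$\Pr_\Delta\big[(F+\Delta)(S)\text{ is unsafe for some nonempty }S\in\mathcal S\big]\le\frac{2^\sigma(\ell+2^{b+1}E_2)}{Q}\le2^{-\lambda}.\tag{2}$$

Apply this to $F_0$, and note that $0\le e(S)\le E_2$. The empty set is always answered correctly.

**Security.** Let the adversary make $q$ queries. For any $F$, define an experiment $\mathcal O[F]$ that samples $\Delta$ and a truly random $e$. It answers a point $x$ with $(F+\Delta+e)(x)$, and a set $S$ with $\mathrm{top}((F+\Delta)(S))$. By correctness and then by the security of $e$, the real experiment is indistinguishable from $\mathcal O[F_0]$.

We use one stability property.

> (∗) If $F-F'$ takes values in $[-E_0,E_0]$ modulo $Q$, then the views in $\mathcal O[F]$ and $\mathcal O[F']$ are within statistical distance $(q+1)2^{-\lambda}$.

To see this, use the same $\Delta$ in both experiments. Sums differ by at most $2^\ell E_0\le E_2$, so all set answers agree outside the event in (2). Each new point query contributes at most $E_0/E_1=2^{-\lambda}$.

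For $0\le i\le\ell$, let $A_i:\{0,1\}^i\to R_Q$ be a uniform table, and put

$$F_i(x)=\mathrm{ct}\Big(A_i(x_1,\dots,x_i)\prod_{m>i}s_m^{x_m}\Big).$$

For $i=0$ this agrees with the earlier definition. The function $F_\ell$ is uniform, and so is $h=F_\ell+\Delta+e$. By (2), $\mathcal O[F_\ell]$ coincides with $(h,\mathsf{AGG}_h)$ except with probability $2^{-\lambda}$. It remains to compare $\mathcal O[F_{i-1}]$ with $\mathcal O[F_i]$.

The reduction takes $T=q\lceil\log Q\rceil+\lambda$ challenge pairs $(a_j,a'_j)$. For large $\lambda$ we have $T\le2^\lambda$. It samples $s_{>i}=(s_{i+1},\dots,s_\ell)$ and uniform vectors $u_j\in\{1,\dots,2\ell\}^{i-1}$. For $z\in\{0,1\}^{i-1}$, it defines

$$w_j(z)=\prod_{m<i}u_{jm}^{z_m},\qquad A(z,0)=\sum_jw_j(z)a_j,\qquad A(z,1)=\sum_jw_j(z)a'_j.$$

By Schwartz–Zippel, the $w_j$ satisfy the hypothesis of Lemma 2.2 over $\mathbb Z_Q$. The reduction runs $\mathcal O[F]$ for

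$$F(x)=\mathrm{ct}\Big(A(x_1,\dots,x_i)\prod_{m>i}s_m^{x_m}\Big),$$

sampling $e$ lazily. This takes polynomial time, because

$$F(S)=\mathrm{ct}\sum_j\Big((a_j-a'_j)P_S(u_j,0,s_{>i})+a'_jP_S(u_j,1,s_{>i})\Big).$$

Once $s_{>i}$, $\Delta$ and $e$ are fixed, each answer is determined by one $\mathbb Z_Q$-linear functional of $A$.

Suppose the pairs are uniform. Lemma 2.2, with $\mu=2n$, lets us replace $z\mapsto(A(z,0),A(z,1))$ by a uniform table at cost $2^{-\lambda}$. The result is $\mathcal O[F_i]$.

Suppose instead that $a'_j=a_js_i+\varepsilon_j$. Define

$$F'(x)=\mathrm{ct}\Big(A(x_1,\dots,x_{i-1},0)\prod_{m\ge i}s_m^{x_m}\Big).$$

Then

$$F(x)-F'(x)=x_i\cdot\mathrm{ct}\Big(\sum_jw_j(x_1,\dots,x_{i-1})\,\varepsilon_j\prod_{m>i}s_m^{x_m}\Big),$$

which has magnitude at most $T(2\ell)^\ell B^\ell\le E_0$. By (∗), we may replace $F$ with $F'$. Lemma 2.2, with $\mu=n$, then lets us make $A(\cdot,0)$ uniform. The result is $\mathcal O[F_{i-1}]$.

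Let the reduction choose $i$ uniformly, and let $\epsilon_{\mathrm{RLWE}}$ be its advantage. The adversary distinguishes $\mathcal O[F_0]$ from $\mathcal O[F_\ell]$ with advantage at most $\ell\big(\epsilon_{\mathrm{RLWE}}+(q+3)2^{-\lambda}\big)$, which is negligible. ∎

The reduction runs the adversary once and never rewinds it. If Ring-LWE is hard for quantum algorithms, the theorem therefore also holds for quantum adversaries making classical queries.
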